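# A Conditional Barrier to Deterministic Terminal Dimensionality Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A terminal embedding of $n$ points preserves, within $1\pm\varepsilon$, their distances to every point of the ambient space. Dimension $O(\varepsilon^{-4}\ln n)$ can be achieved in deterministic polynomial time. The optimal dimension $O(\varepsilon^{-2}\ln n)$ is known only through a Monte Carlo algorithm.

We show that this gap is inherent, under a hypothesis from proof complexity. Suppose that a deterministic or Las Vegas algorithm, running in time polynomial in the input length and $1/\varepsilon$, achieves the optimal dimension. Then almost every $N$-vertex graph has a polynomial-size certificate that its clique number is $O(\ln^4N)$. Even dimension $\varepsilon^{-4+\delta}n^{o(1)}$ would give certificates for clique number below $N^{1/2-\delta/8}$, whereas the best known bound is of order $\sqrt N$. The embedding may be nonlinear. The same argument gives a quadratic barrier for restricted isometries with respect to a given basis, when the dependence on the accuracy is polynomial.

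We also give a deterministic algorithm with running time $n^{O(k)}\operatorname{poly}(d/\varepsilon)$ and dimension $O(\ln n/(k\varepsilon^4))$, for $1\le k\le\varepsilon^{-2}$. Under a second hypothesis, on dense subgraphs of random graphs, the exponents in this tradeoff are optimal.

## 1 Introduction

Many algorithms for high-dimensional data begin by mapping the data to a space of small dimension. The usual justification is the Johnson-Lindenstrauss (J-L) Lemma.

**Lemma 1.1 ([17]).** *For any set $V$ of $n$ vectors in $\mathbb R^d$ and any $\varepsilon\in(0,1/2)$, there is an $m\times d$ matrix $\Pi$, with $m=O(\varepsilon^{-2}\ln n)$, such that*
$$(1-\varepsilon)\|v\|^2\le\|\Pi v\|^2\le(1+\varepsilon)\|v\|^2\qquad\forall v\in V.$$

The bound on $m$ is optimal unless $\varepsilon$ is close to or below $n^{-1/2}$ [19]; see [16] for the remaining range. The standard proofs choose $\Pi$ at random, but randomness is not needed once $V$ is known. Engebretsen, Indyk and O'Donnell [10] and Sivakumar [26] gave deterministic polynomial-time constructions. Dadush, Guzmán and Olver [6] derandomized the Hanson-Wright inequality, and used it to find a sparse $\Pi$ in essentially the time needed to apply it, under a mild condition on the input.

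A random matrix does more than Lemma 1.1 records, since it also controls infinite sets generated by the input. We ask whether input-dependent derandomization extends to these stronger guarantees.

**Terminal embeddings.** Let $P\subseteq\mathbb R^d$ be a set of $n$ points, called terminals. Following Elkin, Filtser and Neiman [9], a map $f$ from $\mathbb R^d$ to a Euclidean space is an *$\varepsilon$-terminal embedding* of $P$ if
$$(1-\varepsilon)\|q-x\|^2\le\|f(q)-f(x)\|^2\le(1+\varepsilon)\|q-x\|^2\qquad\forall x\in P,\ q\in\mathbb R^d.$$
This is the guarantee needed when queries arrive after the data has been embedded.

Mahabadi, Makarychev, Makarychev and Razenshteyn [20] construct such maps in deterministic polynomial time, with dimension $O(\varepsilon^{-4}\ln n)$. Narayanan and Nelson [21] reach dimension $O(\varepsilon^{-2}\ln n)$, and Cherapanamjeri and Nelson [5] evaluate such embeddings in sublinear time. As pointed out in [21], the improvement comes at a price: the construction is only Monte Carlo. This leaves the question of whether the optimal dimension can be reached by an efficient algorithm that never errs.

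**Certificates for random graphs.** We say that a graph property is *refutable in time $t(N)$* if there is a deterministic verifier that reads an $N$-vertex graph and a certificate, runs in time $t(N)$, and satisfies two conditions:

- it never accepts a graph that has the property;
- for a $1-o(1)$ fraction of all graphs, it accepts some certificate.

The certificate need not be easy to find.

Almost every graph has clique number $O(\ln N)$, and exhaustive search confirms this in time $N^{O(\ln N)}$. In polynomial time, eigenvalues refute cliques of size $O(\sqrt N)$. No proof system is known to improve the exponent $1/2$, and constant-degree sum-of-squares proofs cannot [3, 22].

**Hypothesis A.** *For every $\gamma>0$, containing a clique of size $N^{1/2-\gamma}$ is not refutable in polynomial time.*

This is a nondeterministic analogue of the planted clique conjecture (see [1, 3]), in the spirit of Rudich [25]. It is not known to follow from that conjecture. For random 3-CNF formulas, certificates are known to reach polynomially further than the best efficient algorithms [11]. We therefore state our main result as an implication. Its first part rules out the optimal dimension under a much weaker assumption than Hypothesis A.

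**Contributions and techniques.** We call an algorithm *zero-error* if it never returns a wrong answer and, on each input, returns an answer within its time bound for at least one setting of its random bits. This covers deterministic and Las Vegas algorithms. Inputs and outputs are rational, and we count bit operations.

Our lower bounds ask very little of the algorithm. Given $P$ and $\varepsilon$, it only has to output images of the terminals in $\mathbb R^m$ that extend to some $\varepsilon$-terminal embedding. The extension may use extra dimensions and need not be computable.

**Theorem 1.2.** *Suppose that a zero-error algorithm computes $\varepsilon$-terminal embeddings of dimension $m(n,\varepsilon)$, in time polynomial in the input length and $1/\varepsilon$.*

1. *If $m=O(\varepsilon^{-2}\ln n)$, then cliques of size $C\ln^4N$ are refutable in polynomial time, for some constant $C$.*
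2. *If $m\le\varepsilon^{-4+\delta}n^{o(1)}$ for a rational $\delta\in(0,2]$, then cliques of size $N^{1/2-\delta/8}$ are refutable in polynomial time.*

Under Hypothesis A, the best exponent of $1/\varepsilon$ is thus 2 for Monte Carlo algorithms and 4 for zero-error algorithms. This is compatible with $\mathrm P=\mathrm{BPP}$, because no efficient test is known for the validity of a proposed embedding.

Our second result shows what additional running time buys.

**Theorem 1.3.** *Let $P\subseteq\mathbb R^d$ have $n\ge2$ points, let $\varepsilon\in(0,1/2)$, and let $1\le k\le\varepsilon^{-2}$ be an integer. In deterministic time $n^{O(k)}$ times a polynomial in the input length and $1/\varepsilon$, one can find a linear map whose restriction to $P$ extends to an $\varepsilon$-terminal embedding of dimension $O(\ln n/(k\varepsilon^4))$.*

The case $k=1$ is the bound of [20]. The case $k=\lfloor\varepsilon^{-2}\rfloor$ gives the optimal dimension.

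To discuss the whole tradeoff, say that a vertex set has *bias* $\beta$ if at least a $(1+\beta)/2$ fraction of its pairs are edges. Consider sets of size $N^\alpha$ and bias $N^{-b}$, where $1/2<\alpha<1$ and $\alpha-1/2<b<\alpha/2$. Random graphs have no such sets, but the eigenvalue bound does not exclude them. Enumerating small subsets refutes them in time $\exp(N^{2b+o(1)})$. Ding, Kunisky, Wein and Bandeira [8] give evidence that this exponent is optimal for the analogous Gaussian detection problem. We use a nondeterministic version of their prediction.

**Hypothesis B.** *For all rational $\alpha,b$ as above and all $\gamma>0$, containing a set of size $\lceil N^\alpha\rceil$ and bias $N^{-b}$ is not refutable in time $\exp(O(N^{2b-\gamma}))$.*

**Theorem 1.4.** *Assume Hypothesis B, and let $2<a<4$ and $0<\delta<4-a$. No zero-error algorithm computes $\varepsilon$-terminal embeddings of dimension $\varepsilon^{-a}n^{o(1)}$ in time $s^{O(\varepsilon^{-(4-a)+\delta})}$, where $s$ is the input length.*

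Theorem 1.3 achieves these bounds with $\delta=0$.

The method also applies to compressed sensing. Let $v_1,\dots,v_n$ be unit vectors whose Gram matrix has its eigenvalues in $[1/2,3/2]$. A *$(K,\theta)$-restricted isometry* for them is a matrix that preserves, within $1\pm\theta$, the squared norm of every linear combination of $K$ of the vectors. A random matrix needs $O(K\theta^{-2}\ln n)$ rows [2]. Derandomized J-L, applied to the vectors $v_i\pm v_j$, gives $O(K^2\theta^{-2}\ln n)$ rows.

**Theorem 1.5.** *Assume Hypothesis A, and fix $\delta\in(0,1]$ and $A\ge1$. No zero-error algorithm, running in time polynomial in the input length and $1/\theta$, finds a $(K,\theta)$-restricted isometry with $O(K^{2-\delta}(\theta^{-1}\ln n)^A)$ rows for every such input.*

Here the basis is part of the input. The theorem says nothing about explicit constructions for the standard basis.

It was known that *checking* the restricted isometry property is hard under planted clique assumptions [18, 27]; see also [7]. That does not rule out a construction, which could output matrices that are valid by design. Gamarnik [14] showed that certain explicit restricted isometries would give explicit Ramsey graphs, which indicates difficulty rather than impossibility. The closest results in spirit concern range avoidance, where the input is a Boolean circuit. Deterministic algorithms for that problem have been excluded under cryptographic and nondeterministic assumptions [15, 4, 24].

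Our reduction has two steps.

- We encode a graph as the Gram matrix of $N$ unit vectors, as in Koiran and Zouzias [18]. A low-dimensional embedding of these vectors has a much shorter description than the graph, so a very large family of graphs must receive nearly the same embedding. A run of the algorithm certifies membership in this family. The use of a popular output is borrowed from Fortnow and Santhanam [12].

- The family is still an exponentially small fraction of all graphs, and its common embedding need not give a useful bound for any particular vertex set. We solve both problems by averaging over signed permutations. Almost every graph is close to a logarithmic multiple of the difference of two such averages. The proof adapts Pisier's argument for bounding the $K$-convexity constant [23]. The averaging also erases everything about the common embedding except the lengths of its vectors.

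Section 2 collects the tools we need. Section 3 contains the reduction. Section 4 derives the lower bounds, together with an unconditional version for sum-of-squares proofs. Section 5 proves Theorem 1.3, and Section 6 proves the decomposition lemma behind the second step.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator norm, the Frobenius norm and the largest absolute entry. The indicator vector of $S$ is $1_S$. We let $\mathcal Y_K$ be the set of vectors in $\{-1,0,1\}^N$ with exactly $K$ nonzero entries.

A graph on $N$ vertices is identified with the symmetric matrix that has zero diagonal, $+1$ on edges and $-1$ on non-edges. The set $\mathcal S$ of these matrices is a Boolean cube of dimension $p=\binom N2$. A $K$-set $S$ has bias $\beta$ in $X\in\mathcal S$ exactly when $1_S^{\mathsf T}X1_S\ge\beta K(K-1)$.

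Throughout, $N$ is a sufficiently large prime. This loses nothing: a certificate for a graph on $N'$ vertices may first extend it to a prime number $N\in[N',2N']$ of vertices. Extension preserves cliques and biased sets, and if most $N$-vertex graphs are accepted, then most $N'$-vertex graphs have an accepted extension.

**Signed permutations.** Let $\pi$ be a uniformly random invertible affine map of $\mathbb Z_N$. Independently, let $\sigma\in\{-1,1\}^N$ be drawn from a standard 4-wise independent sample space of polynomial size. Define the matrix $h$ by $he_i=\sigma_ie_{\pi(i)}$. We write $\mathbb E_h$ for the average over this explicit family of $\operatorname{poly}(N)$ matrices. Each map $X\mapsto hXh^{\mathsf T}$ is a bijection of $\mathcal S$. By pairwise independence of the signs,
$$\mathbb E_h\,(hz)^{\mathsf T}Q(hz)\le\|z\|^2\max_iQ_{ii}\qquad\text{for all }z\in\mathbb R^N,\ Q\in\mathbb R^{N\times N}.\tag{2.1}$$

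**Lemma 2.1.** *If $\mathcal G\subseteq\{-1,1\}^p$ has density $\mu>0$, then the expected Hamming distance from a uniform point to $\mathcal G$ is at most $\sqrt{(p/2)\ln(1/\mu)}$.*

*Proof.* The distance $D$ is 1-Lipschitz. The bounded differences inequality gives $\mu=\mathbb P(D=0)\le\exp(-2(\mathbb ED)^2/p)$. □

**Lemma 2.2.** *For every integer $\ell\ge1$ there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2\ell$, such that $\int g\,d\nu=g'(0)$ for all polynomials $g$ of degree at most $\ell$.*

*Proof.* Bernstein's inequality gives $|g'(0)|\le2\ell\max_{|\rho|\le1/2}|g(\rho)|$ for these polynomials. Now apply the Hahn-Banach and Riesz representation theorems. □

Finally, we need the derandomized Hanson-Wright inequality. The form below is obtained by adding the pessimistic estimators of [6, Sections 3.1 and 5.1], with the constant from [6, Section 6.2].

**Theorem 2.3 ([6]).** *Let $A_1,\dots,A_J$ be nonzero symmetric $r\times r$ matrices with zero diagonal, and let $t_1,\dots,t_J>0$ satisfy*
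$$\sum_{j}2\exp\Big(-\tfrac3{20}\min\Big\{\frac{t_j^2}{\|A_j\|_F^2},\frac{t_j}{\|A_j\|_{\rm op}}\Big\}\Big)<1.$$
*Then a vector $x\in\{-1,1\}^r$ with $|x^{\mathsf T}A_jx|\le t_j$ for all $j$ can be found deterministically with $J\cdot\operatorname{poly}(r)$ real operations, including exponentials and square roots.*

## 3 From Dimensionality Reduction to Certificates

We isolate the one consequence of the embedding guarantee that the reduction uses.

**Definition 3.1.** Let $v_1,\dots,v_N$ be unit vectors and $\theta\in(0,1]$. Vectors $w_1,\dots,w_N$ **$(K,\theta)$-dominate** them if $\|w_i\|^2\le1+\theta$ for all $i$, and
$$\Big\|\sum_iy_iv_i\Big\|^2\le(1+\theta)\Big\|\sum_iy_iw_i\Big\|^2+\theta K\qquad\forall y\in\mathcal Y_K.\tag{3.1}$$

**Lemma 3.2.** *Let $f$ be an $\varepsilon$-terminal embedding of $\{0,v_1,\dots,v_N\}$, and suppose that $\theta=18\varepsilon\sqrt K\le1$. Then the vectors $w_i=f(v_i)-f(0)$ $(K,\theta)$-dominate $v_1,\dots,v_N$.*

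*Proof.* Translate so that $f(0)=0$. Then $\|f(q)\|^2\le1+\varepsilon$ for every unit vector $q$, and in particular $\|w_i\|^2\le1+\theta$. By polarization, each unit $q$ satisfies
$$|\langle f(q),w_i\rangle-\langle q,v_i\rangle|\le\tfrac\varepsilon2\big(1+1+\|q-v_i\|^2\big)\le3\varepsilon.$$
Given $y\in\mathcal Y_K$, take $q$ in the direction of $\sum_iy_iv_i$. This yields
$$\Big\|\sum_iy_iv_i\Big\|\le\sqrt{1+\varepsilon}\,\Big\|\sum_iy_iw_i\Big\|+3\varepsilon K.$$
Square this, using $(a+b)^2\le(1+s)a^2+(1+1/s)b^2$ with $s=\varepsilon\sqrt K\le1$. The first coefficient is $(1+s)(1+\varepsilon)\le1+3s$. The second term is at most $(2/s)\cdot9s^2K=\theta K$. □

### 3.1 The hard inputs

Let $L=\lceil6\sqrt N\rceil$ and $\mathcal S_0=\{M\in\mathcal S:\|M\|_{\rm op}\le L/2\}$. This set is closed under negation, and membership can be tested in polynomial time. It contains at least half of $\mathcal S$, since a random $M$ has norm $(2+o(1))\sqrt N$ with high probability [13].

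For $M\in\mathcal S_0$, let $v(M)=(v_1,\dots,v_N)$ be vectors with Gram matrix $I+M/L$. They are unit vectors, and this matrix has its eigenvalues in $[1/2,3/2]$.

Rational vectors of this kind can be computed exactly in polynomial time. Take a rational factorization $I+M/L=\Lambda D\Lambda^{\mathsf T}$ with $D$ diagonal. Each diagonal entry $a/b=ab/b^2$ is a sum of polynomially many rational squares, read off from the binary expansion of $ab$. We fix this procedure as the definition of $v(M)$. Note that
$$\Big\|\sum_iy_iv_i\Big\|^2=K+\frac{y^{\mathsf T}My}{L}\qquad\forall y\in\mathcal Y_K.\tag{3.2}$$

**Proposition 3.3.** *Let $2\le K\le N$, $1/N\le\theta\le1$ and $m\le N/(200\ln N)$. Suppose that a zero-error algorithm with time bound $T$ finds, for every $M\in\mathcal S_0$, vectors in $\mathbb R^m$ that $(K,\theta)$-dominate $v(M)$. Then there is a verifier, obtained uniformly from the algorithm and running in time $\operatorname{poly}(N,T)$, with the following properties.*

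1. *At least a $1-1/N$ fraction of the matrices $X\in\mathcal S$ have an accepted certificate.*
2. *If $X$ has an accepted certificate, then every $K$-set $S$ satisfies*
$$1_S^{\mathsf T}X1_S\le C_0\,\theta K\sqrt N\ln N,\qquad C_0=1400.\tag{3.3}$$

The proof rests on the next lemma, which does not involve embeddings. Put $\ell=\lceil4\log_2N\rceil$. For $\mathcal G\subseteq\mathcal S$, define the convex set
$$\mathcal K(\mathcal G)=\big\{\mathbb E_h\,h^{\mathsf T}C_hh\ :\ C_h\in\operatorname{conv}(\mathcal G)\text{ for every }h\big\}.$$
The matrix $C_h$ may depend on $h$ in any way, but all $h$ receive the same weight.

**Lemma 3.4 (Decomposition).** *Let $\mathcal G\subseteq\mathcal S$ have density at least $e^{-p/8}$. For at least a $1-1/N$ fraction of $X\in\mathcal S$, there are $X_+,X_-\in\mathcal K(\mathcal G)$ and $\lambda\in[0,2\ell]$ such that*
$$\|X-\lambda(X_+-X_-)\|_{\max}\le\tfrac12N^{-2}.$$

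We prove Lemma 3.4 in Section 6. The rest of this section proves Proposition 3.3.

### 3.2 The verifier

A successful run on $v(M)$ returns an $N\times m$ matrix $W$ with rows $w_i$. Round its entries to multiples of $N^{-3}$, and call the result $\widehat W$. We have $\|W\|_F\le\sqrt{2N}$ and $\|W-\widehat W\|_F\le N^{-2}$. Hence $Q=\widehat W\widehat W^{\mathsf T}$ satisfies
$$\|WW^{\mathsf T}-Q\|_{\rm op}\le1/N\le\theta,\qquad\max_iQ_{ii}\le1+2\theta.\tag{3.4}$$

A *label* of $M\in\mathcal S_0$ is a pair $(\widehat W_+,\widehat W_-)$ obtained from a successful run on $v(M)$ and a successful run on $v(-M)$. All entries lie in $[-2,2]$, so there are at most $(4N^3+1)^{2Nm}\le N^{8Nm}$ possible labels.

A certificate for $X$ consists of:

- a list $\mathcal G'\subseteq\mathcal S_0$, with random bits for the two runs on each member;
- for each $h$, two rational convex combinations of $\mathcal G'$, which define $X_+,X_-\in\mathcal K(\mathcal G')$;
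- a rational number $\lambda\in[0,2\ell]$.

The verifier checks this format and performs the runs. It accepts if all runs succeed, all members of $\mathcal G'$ receive the same label, and
$$\|X-\lambda(X_+-X_-)\|_{\max}\le N^{-2}.\tag{3.5}$$

### 3.3 Completeness and soundness

*Proof of Proposition 3.3, part 1.* Fix one successful run for every $M\in\mathcal S_0$. This assigns a label to each $M$. Let $\mathcal G$ be the largest class with a common label, and let $\mu$ be its density in $\mathcal S$. Then
$$\ln(1/\mu)\le\ln2+8Nm\ln N\le\ln2+N^2/25\le p/8.$$
So Lemma 3.4 gives a decomposition for a $1-1/N$ fraction of all $X$.

By Carathéodory's theorem, each convex combination in the decomposition needs only $p+1$ members of $\mathcal G$. Rounding $\lambda$ and the convex weights to $O(\ln N)$ bits adds at most $\frac12N^{-2}$ to the error. The result is an accepted certificate of size $\operatorname{poly}(N,T)$. □

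*Proof of Proposition 3.3, part 2.* Consider an accepted certificate, and let $Q_\pm=\widehat W_\pm\widehat W_\pm^{\mathsf T}$ come from its common label. The algorithm never errs, so (3.1) holds for every run in the certificate. Together with (3.2) and (3.4), this gives
$$\pm\,y^{\mathsf T}My\le L\big[(1+\theta)\,y^{\mathsf T}Q_\pm y+3\theta K-K\big]\qquad\forall M\in\mathcal G',\ y\in\mathcal Y_K.\tag{3.6}$$
The right-hand side does not depend on $M$, so the inequality extends to $\operatorname{conv}(\mathcal G')$.

Fix a $K$-set $S$. For each $h$, apply (3.6) with $y=h1_S$ to the combination $C_h$ in the definition of $X_\pm$. Averaging over $h$, and using (2.1) and (3.4), we get
$$\pm\,1_S^{\mathsf T}X_\pm1_S\le LK\big[(1+\theta)(1+2\theta)+3\theta-1\big]\le8\theta KL.$$
The error matrix in (3.5) has operator norm at most $1/N\le\theta$. Therefore
$$1_S^{\mathsf T}X1_S\le2\ell\cdot16\,\theta KL+\theta K.$$
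Since $L\le7\sqrt N$ and $\ell\le6\ln N$, this proves (3.3). □

A Monte Carlo algorithm would break the second proof, because a certificate could use exactly those random bits on which it errs.

## 4 The Lower Bounds

### 4.1 Polynomial time

*Proof of Theorem 1.2.* For $2\le K\le\sqrt N$, set
$$\varepsilon=\Big\lceil54\,C_0\sqrt{N/K}\,\ln N\Big\rceil^{-1},\qquad\theta=18\varepsilon\sqrt K.\tag{4.1}$$
Then $1/N\le\theta\le1$, and the right-hand side of (3.3) is at most $K^2/3<K(K-1)$. So (3.3) excludes cliques of size $K$.

Run the assumed algorithm on the $n=N+1$ points consisting of $0$ and $v(M)$. This takes time $\operatorname{poly}(N)$, and by Lemma 3.2 it produces $(K,\theta)$-dominating vectors. Proposition 3.3 therefore refutes $K$-cliques in polynomial time, provided that $m\le N/(200\ln N)$. We check this condition in the two cases.

In part 1, $m=O(N\ln^3N/K)$. It suffices to take $K=\lceil C\ln^4N\rceil$ with $C$ large.

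In part 2, take $K=\lceil N^{1/2-\delta/8}\rceil$. Then $1/\varepsilon=N^{1/4+\delta/16+o(1)}$, and
$$m\le N^{(1/4+\delta/16)(4-\delta)+o(1)}=N^{1-\delta^2/16+o(1)}.$$
Both estimates tolerate the constant-factor change in $N$ caused by passing to a prime. □

*Proof of Theorem 1.5.* The images of $v_1,\dots,v_N$ under a $(K,\theta')$-restricted isometry $(K,\theta)$-dominate them whenever $\theta'\le\theta/2$, because $(1-\theta/2)^{-1}\le1+\theta$.

Choose a rational $0<\gamma\le\delta/(4A)$ and let $K=\lceil N^{1/2-\gamma}\rceil$. Take $\theta=N^{-\gamma-o(1)}$ from (4.1), and run the algorithm with a rational $\theta'\in[\theta/4,\theta/2]$. The number of rows is at most
$$N^{1-\delta/2+A\gamma+o(1)}\le N^{1-\delta/4+o(1)}.$$
Proposition 3.3 then refutes $K$-cliques in polynomial time, contrary to Hypothesis A. □

### 4.2 The tradeoff between time and dimension

*Proof of Theorem 1.4.* Choose rationals
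$$e\in(\tfrac14,\tfrac1a),\qquad\alpha\in(\tfrac12,2e),\qquad b\in(\alpha-\tfrac12,\ e+\tfrac\alpha2-\tfrac12).$$
The intervals are nonempty, and $b<\alpha/2$ because $e<1/2$. Set $\varepsilon=1/\lceil N^e\rceil$, $K=\lceil N^\alpha\rceil$ and $\theta=18\varepsilon\sqrt K$. Then $1/N\le\theta\le1$, and the assumed algorithm has dimension $N^{ae+o(1)}$, where $ae<1$.

By Lemma 3.2 and Proposition 3.3, the bias of every $K$-set in an accepted graph is at most
$$\frac{C_0\theta\sqrt N\ln N}{K-1}=N^{1/2-e-\alpha/2+o(1)}<N^{-b}.$$
The verifier runs in time $\exp(N^{e(4-a-\delta)+o(1)})$, and $e(4-a-\delta)<(4-a-\delta)/a$. As $e$, $\alpha$ and $b$ approach the upper ends of their intervals, $2b$ tends to $(4-a)/a$. A choice close enough to these ends contradicts Hypothesis B. □

**Remark 4.1.** In the instances above, $\varepsilon$ is polynomially small in $n$. Under Hypothesis B, zero-error polynomial time cannot reach dimension $O(\varepsilon^{-2}\ln n)$ even when $\varepsilon$ is of order $1/\ln^2n$. To see this, take $e=1/3$, $\alpha=3/5$ and $b=1/8$, and add arbitrary terminals until $n=\lceil\exp(N^{1/6})\rceil$. The dimension would be $O(N^{5/6})$, and the verifier would run in time $\exp(O(N^{1/6}))$, whereas $2b=1/4$.

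### 4.3 An unconditional bound for sum-of-squares proofs

A natural route to a Las Vegas algorithm is to guess an embedding and certify it by semidefinite programming. Our argument limits this route without any hypothesis.

A degree-$D$ *pseudo-expectation* for a system of polynomial equations is a linear functional $\widetilde{\mathbb E}$ on polynomials of degree at most $D$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the equations. Call vectors *$D$-certifiably dominating* if they obey the norm bound of Definition 3.1, and (3.1) holds under every degree-$D$ pseudo-expectation for the system $y_i^3=y_i$, $\sum_iy_i^2=K$.

**Theorem 4.2.** *Fix $\gamma\in(0,1/2)$ and an even $D\ge4$. Let $K=\lceil N^{1/2-\gamma}\rceil$, and let $\theta$ be as in (4.1). For every sufficiently large prime $N$ there is an $M\in\mathcal S_0$ such that no vectors of dimension at most $N/(200\ln N)$ $D$-certifiably $(K,\theta)$-dominate $v(M)$.*

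By [21] and Lemma 3.2, dominating vectors do exist in dimension $N^{1/2+\gamma+o(1)}$.

*Proof.* We use the following theorem of Pang [22], which builds on [3]. With high probability, a random graph $X$ has a degree-$D$ pseudo-expectation for the system
$$z_i^2=z_i,\qquad\sum_iz_i=K,\qquad z_iz_j=0\ \text{ for all non-edges }ij.$$
Any such functional satisfies $\widetilde{\mathbb E}\,z^{\mathsf T}Xz=K(K-1)$.

Suppose that every $M\in\mathcal S_0$ has certifiably dominating vectors of the stated dimension, and use them to define labels. The completeness proof gives (3.5) for a $1-1/N$ fraction of all $X$. Choose such an $X$ that also has a pseudo-expectation as above.

For each $h$, the substitution $y=hz$ gives a pseudo-expectation for $y_i^3=y_i$, $\sum_iy_i^2=K$. Moreover, $\widetilde{\mathbb E}\,zz^{\mathsf T}$ is positive semidefinite with trace $K$. So every step of the soundness proof holds under $\widetilde{\mathbb E}$, with $z$ in place of $1_S$. This gives $\widetilde{\mathbb E}\,z^{\mathsf T}Xz\le K^2/3$, a contradiction. □

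## 5 Derandomizing Terminal Embeddings via Pessimistic Estimators

We now prove Theorem 1.3. Let $V$ be the set of normalized differences of distinct terminals. It is symmetric and has at most $n^2$ elements. As in [21], the task is to preserve lengths on $\operatorname{conv}(V)$ up to an additive error. Maurey's sampling argument reduces this to finitely many quadratic forms. The time $n^{O(k)}$ comes from listing averages of at most $k$ vectors, in analogy with the enumeration used in [7] to certify restricted isometries.

**Lemma 5.1.** *Let $1\le k\le\varepsilon^{-2}$ and $m=\lceil\ln n/(k\varepsilon^4)\rceil$. Within the time bound of Theorem 1.3, one can deterministically find $\Pi\in\{\pm m^{-1/2}\}^{m\times d}$ such that*
$$\big|\|\Pi y\|-\|y\|\big|\le150\,\varepsilon\qquad\forall y\in\operatorname{conv}(V).$$

*Proof.* For $j\le k$, let $Z_j$ be the set of averages of $j$ elements of $V$, with repetition allowed. Put $s_j=\sqrt{j\ln n/m}$. Then $s_j\le\varepsilon^2\sqrt{jk}\le1$. Writing $E=\Pi^{\mathsf T}\Pi-I$, we impose the constraints
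$$|z^{\mathsf T}Ez'|\le50\,s_j\|z\|\|z'\|\qquad\forall j\le k,\ z,z'\in Z_j.\tag{5.1}$$

The quantity $z^{\mathsf T}Ez'$ is a quadratic form in the $md$ signs of $\Pi$. Its matrix $A$ is block diagonal, with $m$ blocks. Each block is $\frac1{2m}(zz'^{\mathsf T}+z'z^{\mathsf T})$ with its diagonal removed. Thus
$$\|A\|_F^2\le\|z\|^2\|z'\|^2/m,\qquad\|A\|_{\rm op}\le\|z\|\|z'\|/m.$$
There are at most $n^{4j}$ constraints for each $j$, and we discard those with $A=0$. Since $s_jm\ge j\ln n$, the sum in Theorem 2.3 is at most
$$\sum_{j\ge1}2n^{4j}n^{-7.5j}<\tfrac14.$$
So that theorem finds $\Pi$ satisfying (5.1).

The pessimistic estimator starts below $1/4$, so it is enough to evaluate it within $1/(4md)$ at each of the $md$ sign choices. Polynomially many bits of precision suffice for this, which gives the claimed bit complexity.

Now let $y\in\operatorname{conv}(V)$ and $r=\|y\|\le1$. Choose a distribution on $V$ with mean $y$, and let $z,z'$ be independent averages of $j$ samples from it. Then $\mathbb E\|z\|^2\le r^2+1/j$, and
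$$\big|\|\Pi y\|^2-r^2\big|=|\mathbb E\,z^{\mathsf T}Ez'|\le50\,\varepsilon^2\sqrt{jk}\,(r^2+1/j).$$

If $r^2\le1/k$, take $j=k$. The right-hand side is at most $100\varepsilon^2$, so $|\|\Pi y\|-r|\le10\varepsilon$.

Otherwise take $j=\lceil r^{-2}\rceil\le k$. Since $j\le2/r^2$ and $\varepsilon\sqrt k\le1$, the right-hand side is at most $150\varepsilon r$. Dividing by $\|\Pi y\|+r\ge r$ finishes the proof. □

*Proof of Theorem 1.3.* We apply the extension argument of [20, 21]. Run Lemma 5.1 with $\varepsilon/2400$ in place of $\varepsilon$, so that the additive error is $\eta=\varepsilon/16$.

For $q\in\mathbb R^d$, let $\hat x$ be a nearest terminal and let $u=q-\hat x$. By the minimax theorem,
$$\min_{\|u'\|\le\|u\|}\ \max_{y\in\operatorname{conv}(V)}\big(\langle u,y\rangle-\langle u',\Pi y\rangle\big)=\max_{y\in\operatorname{conv}(V)}\big(\langle u,y\rangle-\|u\|\|\Pi y\|\big)\le\eta\|u\|.$$
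Take a minimizer $u'$ and define
$$f(q)=\Big(\Pi\hat x+u',\ \sqrt{\|u\|^2-\|u'\|^2}\Big).$$
For a terminal $x$ this gives $f(x)=(\Pi x,0)$. Writing $g=x-\hat x$, we have
$$\|f(q)-f(x)\|^2=\|u\|^2-2\langle u',\Pi g\rangle+\|\Pi g\|^2.$$
Since $V$ is symmetric, this differs from $\|q-x\|^2$ by at most $2\eta\|u\|\|g\|+3\eta\|g\|^2$. Finally, $\|u\|\le\|q-x\|$ and $\|g\|\le2\|q-x\|$. The difference is therefore at most $16\eta\|q-x\|^2=\varepsilon\|q-x\|^2$. □

## 6 The Decomposition Lemma

It remains to prove Lemma 3.4. We construct a map from $\mathcal S$ into $\mathcal K(\mathcal G)$ whose degree-one Fourier part is a multiple of the identity. We then isolate that part with the noise operator, following Pisier [23].

### 6.1 A map with scalar linear part

Let $F(X)$ be an element of $\mathcal G$ nearest to $X$ in Hamming distance, with ties broken by a fixed rule. We index the coordinates of $\mathcal S$ by pairs $e=\{i,j\}$. By Lemma 2.1, the expected distance from $X$ to $F(X)$ is at most $p/4$. Hence
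$$\kappa:=\frac1p\sum_e\mathbb E_X\big[F_e(X)X_e\big]\ge\frac12.$$
Define
$$\bar F(X)=\mathbb E_h\,h^{\mathsf T}F(hXh^{\mathsf T})\,h.$$
Every value of $\bar F$ lies in $\mathcal K(\mathcal G)$ and has entries in $[-1,1]$.

**Claim 6.1.** *For all pairs $e,e'$, the expectation $\mathbb E_X[\bar F_e(X)X_{e'}]$ equals $\kappa$ if $e=e'$, and equals $0$ otherwise.*

*Proof.* Write $\sigma_e=\sigma_i\sigma_j$ for $e=\{i,j\}$. For fixed $h$, the matrix $X'=hXh^{\mathsf T}$ is uniform in $\mathcal S$, and $X_{e'}=\sigma_{e'}X'_{\pi(e')}$. Likewise, $(h^{\mathsf T}F(X')h)_e=\sigma_eF_{\pi(e)}(X')$. Since $\sigma$ and $\pi$ are independent,
$$\mathbb E_X[\bar F_e(X)X_{e'}]=\mathbb E_\sigma[\sigma_e\sigma_{e'}]\cdot\mathbb E_\pi\mathbb E_{X'}\big[F_{\pi(e)}(X')X'_{\pi(e')}\big].$$
If $e\ne e'$, then $\sigma_e\sigma_{e'}$ is a product of two or four distinct signs, so it has mean zero. If $e=e'$, the first factor is one. The second factor is then $\kappa$, because the affine group is 2-transitive and so $\pi(e)$ is a uniform pair. □

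### 6.2 Extracting the linear part

*Proof of Lemma 3.4.* Let $\bar F^{=k}$ be the degree-$k$ part of the Fourier expansion of $\bar F$, taken entry by entry. Claim 6.1 says that $\bar F^{=1}(X)=\kappa X$.

For $|\rho|\le1/2$, let $T_\rho\bar F(X)$ be the expected value of $\bar F$ after each coordinate of $X$ is flipped independently with probability $(1-\rho)/2$. By convexity, $T_\rho\bar F(X)\in\mathcal K(\mathcal G)$. Also,
$$T_\rho\bar F=\sum_k\rho^k\bar F^{=k}.$$
Integrating against the measure $\nu$ of Lemma 2.2 gives
$$\int T_\rho\bar F(X)\,d\nu(\rho)=\kappa X+R(X),\qquad R=\sum_{k>\ell}\Big(\int\rho^k\,d\nu\Big)\bar F^{=k}.\tag{6.1}$$

For $k>\ell$ we have $|\int\rho^kd\nu|\le\ell2^{-\ell}$. Since $|\bar F_e|\le1$, Parseval's identity yields
$$\mathbb E_XR_e(X)^2\le\ell^24^{-\ell}\le\ell^2N^{-8}.$$
By Markov's inequality and a union bound over the pairs,
$$\mathbb P_X\big(\|R(X)\|_{\max}>\tfrac14N^{-2}\big)\le\frac{N^2}2\cdot16N^4\cdot\ell^2N^{-8}\le\frac1N.$$

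Since $\int1\,d\nu=0$, the positive and negative parts of $\nu$ have the same mass $\tau$, and $0<\tau\le\ell$. The set $\mathcal K(\mathcal G)$ is compact and convex, so the left-hand side of (6.1) equals $\tau(X_+-X_-)$ for some $X_+,X_-\in\mathcal K(\mathcal G)$.

Put $\lambda=\tau/\kappa\le2\ell$. Then $X-\lambda(X_+-X_-)=-R(X)/\kappa$. For at least a $1-1/N$ fraction of all $X$, the entries of this matrix are at most $\frac12N^{-2}$ in absolute value. □
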